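# How Much Can Be Gained by Learning a Polynomial Kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple kernel learning with the group $p$-norm penalty over all products of at most $D$ factors taken from $r$ base kernels. We ask how closely a single kernel, chosen before any data are seen, can reproduce this penalty on every sample of size $n$. Let $d=\binom{r+D}{D}$ be the number of distinct products and let $q=p/(2p-2)$. The usual comparison of norms bounds the gap by $d^{1-1/q}$. We show that for large dictionaries and moderate sample sizes the worst-case gap is $d^{\gamma+o(1)}$, where $\gamma=\{q\}(1-\{q\})/q^2$ and $\{q\}$ is the fractional part of $q$. The exponent never exceeds $1/8$. It vanishes exactly when $p\in\{2,4/3,6/5,8/7,\dots\}$ or $p=1$. At these values, other than $p=2$, the gap is $r^{\Theta(\log n)}$, although the number of kernels is exponential in $D$. The upper bounds are attained by explicit kernels that can be evaluated in $O(rD^2)$ operations. The lower bounds hold against every fixed kernel.

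## 1 Introduction

We are interested in what multiple kernel learning (MKL) gains from a dictionary of exponentially many product kernels. Afkanpour et al. (2012) showed how to sample from the gradient of the MKL objective over such a dictionary without enumerating it. They used the sampler to learn polynomial kernels with $p=4/3$, and their baselines included the fixed kernel $(\sum_j\kappa_j)^D$. On a sample of only two points, the penalty of this baseline can differ from the MKL penalty by a factor exponential in $D$. This raises a question that, as far as we know, has not been asked: *does the exponential gap come from learning the kernel, or from comparing with the wrong fixed kernel?*

The answer depends on the arithmetic of $p$. For $p=4/3$, the degree-$D$ part of the MKL penalty is reproduced on every $n$-point sample, within a factor $(rD)^{O(\log n)}$, by

$$
\sum_{0\le M\le D/2}\Big(\sum_{j=1}^r\kappa_j^2\Big)^{M}\Big(\frac1r\sum_{j=1}^r\kappa_j\Big)^{D-2M}. \tag{1}
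$$

A similar kernel works whenever $q=p/(2p-2)$ is an integer. For the sparse penalty $p=1$, it suffices to average the kernels $(\sum_j\theta_j\kappa_j)^D$ of Cortes et al. (2009) over $\theta\sim\mathrm{Dirichlet}(1/r,\dots,1/r)$. For every other $p$ an exponential gap is unavoidable, and we determine its exponent.

The only earlier bound that we know for this problem comes from the equivalence of $\ell_p$ norms, as used for MKL by Kloft et al. (2011). It ignores the product structure and gives $d^{1-1/q}$. Integer values of $q$ also appear in the work of Salzo et al. (2017), who write the dual problem exactly in terms of a tensor kernel with $2q$ arguments. Our kernels have two arguments and can be passed to any ordinary kernel method. For linear base kernels and one point at a time, our question is related to approximating the $\ell_{2q}$ norm by a polynomial (Barvinok, 2003; Li, 2026). That approximation is exact when $q$ is an integer dividing $D$. Here we must also preserve every cancellation among $n$ points, which is the main difficulty.

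Our basic inequality is a variant of the quantitative Schur product theorem of Vybíral (2020). We prove it by the leverage score argument used for sparse Fourier sums (Chen and Price, 2019; see also Erdélyi et al., 2020). For $p=1$ we use it to pass to monomials with logarithmically many distinct factors. Reductions to logarithmic support are known for integer cones (Eisenbrand and Shmonin, 2006), in identity testing (Agrawal et al., 2013), and, with quasi-polynomial bounds, on the Boolean cube (Wigderson and Yehudayoff, 2016). The new step is to iterate the inequality along a random walk on the exponents of the product kernels.

Section 2 defines the gap. Section 3 states the results and the tools, Section 4 constructs the kernels, and Section 5 gives the hard instances. The tools are proved in the appendix.

## 2 Preliminaries

Throughout, $r,n\ge2$, $D\ge1$ and $1\le p\le2$. Let $\kappa_1,\dots,\kappa_r$ be real positive semidefinite kernels on a set $\mathcal X$. Let $\mathcal I$ be the set of words of length at most $D$ over $[r]=\{1,\dots,r\}$. A word $i$ of length $|i|$ indexes the kernel $\kappa_i=\prod_s\kappa_{i_s}$, with feature map $\phi_i$. The empty product is $1$. Given weights $\rho_0,\dots,\rho_D>0$, the problem of Afkanpour et al. (2012) is

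$$
\operatorname*{minimize}_w\quad L_n(f_w)+\frac12\Big(\sum_{i\in\mathcal I}\rho_{|i|}^p\|w_i\|_2^p\Big)^{2/p},
\qquad f_w=\sum_{i\in\mathcal I}\langle w_i,\phi_i(\cdot)\rangle. \tag{2}
$$

The empirical loss $L_n$ depends only on the predictions at the sample points $x_1,\dots,x_n$.

For $y\in\mathbb R^n$, let $\mathrm{Pen}(y)$ be the least squared group norm in (2) among predictors whose vector of predictions is $y$. For a single kernel $\kappa$, let $\mathrm{Pen}_\kappa(y)$ be the least squared RKHS norm among such predictors. Each is $+\infty$ if there is no such predictor.

We say that $\kappa$ has *distortion* at most $\Gamma$ if, for every sample of at most $n$ points, there is a $c>0$ such that

$$
\mathrm{Pen}(y)\le \mathrm{Pen}_{c\kappa}(y)\le\Gamma\,\mathrm{Pen}(y)\qquad\text{for all }y. \tag{3}
$$

The scale $c$ accounts for tuning the regularization parameter. For any nonnegative loss, (3) implies that training with $c\kappa$ gives the optimal value of (2) within a factor $\Gamma$. The *gap* is

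$$
\Gamma_p(n,r,D)=\sup_{\mathcal X,\ \kappa_1,\dots,\kappa_r,\ \rho}\ \ \inf_{\kappa}\ \ \text{distortion}(\kappa),
$$

where $\kappa$ ranges over all positive semidefinite kernels on $\mathcal X$.

It is easier to work with the dual. Put $q=p/(2p-2)\in[1,\infty]$, so that $2q$ is the exponent conjugate to $p$. Let $K_i$ and $K$ be the kernel matrices of $\kappa_i$ and $\kappa$, and define

$$
N(\alpha)=\Big\|\big(\rho_{|i|}^{-2}\,\alpha^\top K_i\alpha\big)_{i\in\mathcal I}\Big\|_q,
\qquad Q(\alpha)=\alpha^\top K\alpha .
$$

At the optimal dual variables, the vector inside this norm is a constant multiple of the gradient that Afkanpour et al. sample. By the duality of group norms, $N/2$ and $Q/2$ are the conjugates of the closed convex functions $\mathrm{Pen}/2$ and $\mathrm{Pen}_\kappa/2$. Hence (3) is equivalent to

$$
c\,Q(\alpha)\le N(\alpha)\le c\,\Gamma\,Q(\alpha)\qquad\text{for all }\alpha. \tag{4}
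$$

There are $d=\binom{r+D}{D}$ distinct monomials in the base kernels. Merging repeated monomials and replacing the $q$-norm by the $1$-norm gives a kernel with distortion at most $d^{1-1/q}$. The baseline $(\sum_j\kappa_j)^D$ is also exponentially far from the MKL penalty. For $\kappa_j(x,x')=x_jx_j'$, applying (4) to the two points $(1,\dots,1)$ and $(1,0,\dots,0)$ shows that its distortion is at least $\frac12r^{D(1-1/q)}$.

## 3 The new approach

### 3.1 The size of the gap

For finite $q$ write

$$
h=\lfloor q\rfloor,\qquad \tau=q-h,\qquad \gamma=\frac{\tau(1-\tau)}{q^2},
$$

and set $\gamma=0$ for $q=\infty$.

**Theorem 3.1.** *For every $p\in[1,2]$ there is a constant $C$ with the following property. For all base kernels, all weights $\rho$ and all $n\ge 2$, the kernel $\kappa^\star$ of Algorithm 1 has distortion at most*

$$
(C^Dd)^{\gamma}\,(rD)^{C\log n}.
$$

*It is a nonnegative combination of the product kernels, with coefficients depending only on $p,r,D,\rho$. The same scale $c$ works for all samples of at most $n$ points.*

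Both the exponent $\gamma$ and the quasi-polynomial factor are needed, even when all base kernels have unit diagonal.

**Theorem 3.2.** *Let $\mathcal X=\mathbb Z_{4D}^r$, let $\kappa_j(x,x')=\cos\big(2\pi(x_j-x_j')/(4D)\big)$, and let $\rho\equiv1$. Assume $n\ge8D$. The distortion $\Gamma$ of any positive semidefinite kernel on $\mathcal X$ satisfies the following bounds.*

*(a) If $q\le D$ and $r\ge2D$, then $\Gamma\ge90^{-D}(r/D)^{\gamma D}$.*

*(b) If $r\ge D^2$, then $\Gamma\ge\frac14(r/D)^{(1-1/q)k}$, where $k=\min\{D,\lfloor\log_2n\rfloor\}$.*

For $r\ge D$ we have $\log d=D\log(r/D)+O(D)$. The two theorems therefore give the following.

**Corollary 3.3.** *Fix $p$ and assume $n\ge8D$.*

*(a) If $r/D\to\infty$ and $\log n\,\log r=o(\log d)$, then $\Gamma_p(n,r,D)=d^{\gamma+o(1)}$.*

*(b) If $q\in\{2,3,\dots\}\cup\{\infty\}$, $r\ge D^2$ and $n\le2^D$, then $\Gamma_p(n,r,D)=r^{\Theta(\log n)}$.*

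For example, the conditions on $n,r,D$ in both parts hold as $r\to\infty$ when $D=\lfloor\sqrt r\rfloor$ and $n\ge8D$ is polynomial in $r$. Table 1 lists some exponents. The largest value of $\gamma$ is $1/8$, attained at $p=8/5$.

**Table 1.** The exponent of $d$ in the gap.

| $p$ | $1$ | $6/5$ | $5/4$ | $4/3$ | $3/2$ | $8/5$ | $2$ |
|---|---|---|---|---|---|---|---|
| $q$ | $\infty$ | $3$ | $5/2$ | $2$ | $3/2$ | $4/3$ | $1$ |
| Norm comparison, $1-1/q$ | $1$ | $2/3$ | $3/5$ | $1/2$ | $1/3$ | $1/4$ | $0$ |
| True exponent, $\gamma$ | $0$ | $0$ | $1/25$ | $0$ | $1/9$ | $1/8$ | $0$ |

### 3.2 Exchanging factors

The proof of Theorem 3.1 uses three lemmas, whose proofs are in Appendix A. We write $\odot$ for the entrywise product and $\preceq$ for the semidefinite order.

**Lemma 3.4.** *Let $(A,B)$ be a finitely supported random pair of positive semidefinite $R\times R$ matrices such that $A\odot B$ always equals the same matrix $K$. Then $K\preceq R\,(\mathbb EA)\odot(\mathbb EB)$.*

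To apply the lemma, remove a random collection of factors from a product kernel and insert an independent copy of that collection. The expected new kernel dominates the old one up to a factor equal to the size of the matrices. This cost does not depend on how many factors are exchanged, so one step can change a constant fraction of them. The next lemma bounds the cost of repeating such steps until a target set is reached.

**Lemma 3.5.** *Let $P$ be the transition operator of a finite Markov chain and let $\mathcal G$ be a nonempty set of states. Let $\Phi,V$ be nonnegative functions of the state and let $\Lambda\ge1$. Suppose that outside $\mathcal G$,*

$$
\Phi\le\Lambda P\Phi,\qquad V\ge1,\qquad PV\le V/(2\Lambda).
$$

*Then $\Phi\le2\Lambda V\max_{\mathcal G}\Phi$ outside $\mathcal G$.*

These two lemmas will bound $N$ in terms of $Q$. For the reverse direction we need a bound on the diagonal of a low-rank tensor.

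**Lemma 3.6.** *Let $U$ be an $R$-dimensional space of real functions on a finite set, let $t\ge1$ be an integer, and let $H\in U^{\otimes t}$. Then $\sum_v|H(v,\dots,v)|\le R^t\|H\|_t$, where the norm is entrywise.*

## 4 Fixed polynomial kernels

For $m\in\mathbb N^r$ put $|m|=\sum_jm_j$ and $\kappa^m=\prod_j\kappa_j^{m_j}$. The *type* of a word is the vector counting its letters. Thus the multinomial coefficient $\binom{|m|}{m}$ is the number of words of type $m$. Let $\bar\kappa=\frac1r\sum_j\kappa_j$, and let $[z^\ell]$ extract the coefficient of $z^\ell$ from a formal power series.

---

**Algorithm 1.** Evaluating $\kappa^\star(x,x')$.

1. **Input:** the numbers $\kappa_j=\kappa_j(x,x')$, and $q,D,\rho$. Below, $\ell$ runs over $1,\dots,D$.
2. If $q=\infty$, set $\kappa^{(\ell)}\leftarrow[z^\ell]\prod_j(1-z\kappa_j)^{-1/r}$ and go to step 6.
3. For $t\in\{\lfloor q\rfloor,\lceil q\rceil\}$ and $0\le M\le D/t$, set
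$$P_{M,t}\leftarrow(M!)^{t/q}\,[z^M]\prod_{j=1}^r\sum_{s=0}^{D}\frac{z^s\kappa_j^{ts}}{(s!)^{t/q}}.$$
4. For the same $t$, set $\kappa^{(\ell,t)}\leftarrow\sum_{0\le M\le\ell/t}P_{M,t}\,\bar\kappa^{\,\ell-tM}$.
5. If $q$ is an integer, set $\kappa^{(\ell)}\leftarrow\kappa^{(\ell,q)}$. Otherwise set
$$\kappa^{(\ell)}\leftarrow\eta_\ell\,\kappa^{(\ell,h)}+\kappa^{(\ell,h+1)},\qquad\text{where }\ \eta_\ell=\Big(h^\ell\tbinom{r+\ell}{\ell}\Big)^{-(1/h-1/q)}.$$
6. **Return** $\rho_0^{-2}+\sum_{\ell=1}^D\rho_\ell^{-2}\kappa^{(\ell)}$.

---

The main work is multiplying $r$ series truncated at degree $D$, which takes $O(rD^2)$ arithmetic operations once the coefficients are tabulated. Expanding step 3 gives

$$
P_{M,t}=\sum_{|v|=M}\binom Mv^{t/q}\kappa^{tv}. \tag{5}
$$

For $t=q$ this equals $(\sum_j\kappa_j^q)^M$, so $q=2$ yields (1).

The construction relies on the dictionary allowing repeated factors. Suppose that only products of $D$ distinct linear base kernels were allowed, with $p=1$. Given a fixed nonnegative combination, compare the all-ones point with the indicator vector of the monomial of least weight. These two points force distortion at least $\binom rD$.

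### 4.1 Correctness of the construction

We first treat a single degree, which we denote by $D$. Fix a sample and a vector $\alpha$. Let $K^m$ be the kernel matrix of $\kappa^m$, and put

$$
g(m)=\alpha^\top K^m\alpha\ge0,\qquad \tilde g(m)=\binom Dm^{1/q}g(m)\qquad(|m|=D).
$$

Apart from its weight $\rho_D^{-2}$, the contribution of degree $D$ to $N(\alpha)$ is $\|\tilde g\|_q$. Write $Q^{(D)}$ and $Q_t$ for the quadratic forms of $\kappa^{(D)}$ and $\kappa^{(D,t)}$ at $\alpha$.

**The sparse penalty.** For $p=1$ we merge factors until few distinct ones remain.

**Proposition 4.1.** *Let $q=\infty$ and $k=\lceil24\ln(2n)\rceil$. Then*

$$
Q^{(D)}\le\max_{|m|=D} g(m)\le2nD^k(rD)^k\,Q^{(D)}.
$$

*Proof.* We have $\kappa^{(D)}=\sum_{|m|=D}\theta_m\kappa^m$, where $\theta_m=\prod_j(1/r)_{m_j}/m_j!$ and $(a)_s$ is the rising factorial. These are the coefficients of the Dirichlet average mentioned in the introduction. They sum to $[z^D](1-z)^{-1}=1$, which proves the first inequality.

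Let $\|m\|_0$ be the size of the support of $m$. Since $(1/r)_s/s!\ge1/(rs)$ for $s\ge1$, we have $\theta_m\ge(rD)^{-\|m\|_0}$. It therefore suffices to prove

$$
\max_{m}g(m)\le2nD^k\max_{\|m\|_0<k}g(m), \tag{6}
$$

where both maxima are over vectors with $|m|=D$.

We define a Markov chain on these vectors. If $\|m\|_0=s$, form $\lfloor s/2\rfloor$ disjoint pairs $(j,j')$ in the support of $m$, each ordered so that $m_j\le m_{j'}$. Independently for each pair, choose one of the two vectors $m_je_j$ and $m_je_{j'}$ uniformly, where $e_j$ is the $j$th unit vector. Let $a$ be the sum of the choices, and let $a'$ be an independent copy of $a$. Move to $m'=m-a+a'$.

Since $a\le m$ and $|a|$ is deterministic, $m'$ is again a state. Lemma 3.4 with $A=K^a$ and $B=K^{m-a}$ gives $g(m)\le n\,\mathbb Eg(m')$.

The support never grows. Each pair independently loses its first member with probability $1/4$. Hence $\|m'\|_0\le s-Y$, where $Y\sim\mathrm{Bin}(\lfloor s/2\rfloor,1/4)$. For $s\ge k$ we have $\lfloor s/2\rfloor\ge s/3$ and $1-e^{-k/s}\ge k/(2s)$, so

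$$
\mathbb E\|m'\|_0^k\le s^k\,\mathbb Ee^{-kY/s}
=s^k\Big(1-\frac{1-e^{-k/s}}4\Big)^{\lfloor s/2\rfloor}
\le s^ke^{-k/24}\le\frac{s^k}{2n}.
$$

Now (6) follows from Lemma 3.5 with $\Phi=g$, $V(m)=\|m\|_0^k\le D^k$, $\Lambda=n$ and $\mathcal G=\{m:\|m\|_0<k\}$. ∎

**Integer exponents.** Next we compare $\|\tilde g\|_t$ with the quadratic form $Q_t$. We regard $g(m)^t$ as $t$ copies of one product kernel. The copies trade factors until, for almost every factor, a single copy holds all $t$ of its occurrences.

**Proposition 4.2.** *Let $q<\infty$, $t\in\{\lfloor q\rfloor,\lceil q\rceil\}$ and $k=\lceil1+t^4\log_2n\rceil$. With $x_+=\max\{x,0\}$,*

$$
Q_t\le(D+1)\,n^{2t}\;t^{D(1/t-1/q)_+}\,\|\tilde g\|_t, \tag{7}
$$

$$
\|\tilde g\|_t\le(rD)^{(t+2)k}\;t^{D(1/q-1/t)_+}\,Q_t. \tag{8}
$$

*Proof.* Put $\beta=t/q\le2$. For $0\le M\le D/t$ and $u\in\mathbb N^r$ with $|u|=D-tM$, define

$$
S(M,u)=\sum_{|v|=M}\binom Mv^{\beta}g(tv+u).
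$$

The kernel $\bar\kappa^{\,b}$ is a convex combination of the kernels $\kappa^u$ with $|u|=b$, and each coefficient is at least $r^{-b}$. By (5),

$$
r^{-|u|}S(M,u)\le Q_t\le(D+1)\max_{M',u'}S(M',u'). \tag{9}
$$

*Proof of (7).* Fix $M$ and $u$. For $v_1,\dots,v_t\in\mathbb N^r$ with $|v_\nu|=M$, let

$$
H(v_1,\dots,v_t)=g\Big(u+\sum_\nu v_\nu\Big)\prod_{\nu=1}^t\binom M{v_\nu}^{1/q}.
$$

Expanding the quadratic form $g$ shows that $H\in U^{\otimes t}$. Here $U$ is spanned by the functions $v\mapsto\binom Mv^{1/q}\kappa^v(x,x')$ with $x,x'$ in the sample, so $\dim U\le n^2$. Lemma 3.6 gives $S(M,u)\le n^{2t}\|H\|_t$.

A vector $y\in\mathbb N^r$ with $|y|=tM$ has at most $t^D$ decompositions $y=\sum_\nu v_\nu$. The sum of $\prod_\nu\binom M{v_\nu}$ over these decompositions is $\binom{tM}y\le\binom D{y+u}$. By concavity if $\beta<1$, and by superadditivity if $\beta\ge1$,

$$
\sum_{v_1+\dots+v_t=y}\ \prod_\nu\binom M{v_\nu}^\beta\le t^{D(1-\beta)_+}\binom D{y+u}^\beta .
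$$

Multiplying by $g(y+u)^t$ and summing over $y$ gives $\|H\|_t^t\le t^{D(1-\beta)_+}\|\tilde g\|_t^t$. Together with (9), this proves (7).

*Proof of (8).* For a word $i\in[r]^D$ of type $m(i)$ and a matrix $X\in\mathbb N^{t\times D}$, define

$$
m_\nu(i,X)=\sum_{s=1}^DX_{\nu s}e_{i_s},\qquad
\mathbf K(i,X)=\bigotimes_{\nu=1}^tK^{m_\nu(i,X)},
$$

$$
\Phi(X)=\sum_{i\in[r]^D}\binom D{m(i)}^{\beta-1}\prod_{\nu=1}^tg\big(m_\nu(i,X)\big).
$$

The last product is the quadratic form of the $n^t\times n^t$ matrix $\mathbf K(i,X)$ at $\alpha^{\otimes t}$. Moreover,

$$
\mathbf K(i,X+X')=\mathbf K(i,X)\odot\mathbf K(i,X').
$$

For the all-ones matrix $X_0$ we have $\Phi(X_0)=\|\tilde g\|_t^t$.

Divide the columns into $\lfloor D/t\rfloor$ blocks of $t$ columns and fewer than $t$ leftover columns. The states of our chain are the matrices whose leftover columns are all ones and whose $t\times t$ blocks have every row and column sum equal to $t$. Call a block *finished* if it is $t$ times a permutation matrix.

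In an unfinished block $Z$, consider the entries strictly between $0$ and $t$. Any row or column containing one such entry contains another. Viewed as edges between rows and columns, these entries therefore contain a cycle of even length at least four. Fix one such cycle, and let $U_0,U_1$ be the zero-one matrices of its two alternating sets of edges. They have the same row and column sums, and both are at most $Z$ entrywise.

Form a random matrix $a\le X$ by choosing $U_0$ or $U_1$ uniformly and independently in each unfinished block, with zeros elsewhere. Move to $X-a+a'$, where $a'$ is an independent copy of $a$. Applying Lemma 3.4 to $\mathbf K(i,a)$ and $\mathbf K(i,X-a)$ for each $i$ gives

$$
\Phi(X)\le n^t\,\mathbb E\,\Phi(X-a+a'). \tag{10}
$$

The blocks evolve independently, and finished blocks stay finished. One step increases the expected squared Frobenius norm of an unfinished block by $\frac12\|U_0-U_1\|_F^2\ge2$. This squared norm never exceeds $t^3$. If a block is still unfinished after $t^3$ steps with probability $\epsilon$, then it was unfinished with probability at least $\epsilon$ before each of these steps. Thus $2t^3\epsilon\le t^3$, and $\epsilon\le1/2$.

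Let $P$ consist of $t^3$ steps. Let $f(X)$ be the number of unfinished blocks and put $V(X)=\binom{f(X)}k\le D^k$. Independence gives $PV\le2^{-k}V$. By (10), $\Phi\le\Lambda P\Phi$ with $\Lambda=n^{t^4}$, and our choice of $k$ ensures $2\Lambda\le2^k$. By Lemma 3.5 there is a state $X$ with $f(X)<k$ such that

$$
\|\tilde g\|_t^t=\Phi(X_0)\le(2D)^k\,\Phi(X). \tag{11}
$$

If $f(X_0)<k$, we simply take $X=X_0$.

It remains to bound $\Phi(X)$. Suppose $X$ has $M$ finished blocks, and put $b=D-tM<tk$. Each finished block assigns exactly one of its columns to each row. Let $T_\nu$ be the set of $M$ columns assigned to row $\nu$, and let $T_0$ be the set of the other $b$ columns. Then

$$
m_\nu(i,X)=tv_\nu+u_\nu,
$$

where $v_\nu$ is the type of $i$ restricted to $T_\nu$. The vector $u_\nu$ depends only on $i$ restricted to $T_0$, and $|u_\nu|=b$.

Counting rearrangements within the sets $T_\nu$ gives the first inequality below, and $m(i)\ge\sum_\nu v_\nu$ gives the second:

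$$
\prod_\nu\binom M{v_\nu}\le\binom D{m(i)}\le\frac{D!}{(M!)^t}\prod_\nu\binom M{v_\nu}\le D^b\,t^D\prod_\nu\binom M{v_\nu}.
$$

Use the lower bound if $\beta<1$ and the upper bound otherwise. For fixed letters on $T_0$, the sum over the remaining letters then factorizes. By (9),

$$
\Phi(X)\le(D^bt^D)^{(\beta-1)_+}\sum_{i|_{T_0}}\ \prod_{\nu=1}^tS(M,u_\nu)
\le D^b\,t^{D(\beta-1)_+}\,r^b\,(r^bQ_t)^t .
$$

Substituting this into (11) and taking $t$th roots proves (8), since $b<tk$ and $r\ge2$. ∎

**Proof of Theorem 3.1.** We claim that for every $q$,

$$
E^{-1}Q^{(D)}\le\|\tilde g\|_q\le E\,(C_0^Dd)^\gamma\,Q^{(D)},\qquad E=(rD)^{C_1\log n}, \tag{12}
$$

where $C_0\ge 1$ and $C_1$ depend only on $q$. For $q=\infty$ this follows from Proposition 4.1. For integer $q$ it follows from Proposition 4.2 with $t=q$.

Suppose $q$ is finite and not an integer. The vector $\tilde g$ has at most $d$ entries, so

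$$
\|\tilde g\|_h\le d^{1/h-1/q}\|\tilde g\|_q,\qquad \|\tilde g\|_{h+1}\le\|\tilde g\|_q.
$$

By (7) and the definition of $\eta_D$,

$$
Q^{(D)}=\eta_DQ_h+Q_{h+1}\le2(D+1)n^{2h+2}\|\tilde g\|_q .
$$

In the other direction, (8) gives

$$
\|\tilde g\|_h\le E\,(h^Dd)^{1/h-1/q}Q^{(D)},\qquad
\|\tilde g\|_{h+1}\le E\,(h+1)^{D(1/q-1/(h+1))}Q^{(D)}.
$$

Since $q=(1-\tau)h+\tau(h+1)$, Hölder's inequality yields

$$
\|\tilde g\|_q\le\|\tilde g\|_h^{h(1-\tau)/q}\ \|\tilde g\|_{h+1}^{(h+1)\tau/q}.
$$

The two exponents sum to one, and

$$
\Big(\frac1h-\frac1q\Big)\frac{h(1-\tau)}q=\Big(\frac1q-\frac1{h+1}\Big)\frac{(h+1)\tau}q=\gamma .
$$

This proves (12) with $C_0=h(h+1)$.

Finally, the factors in (12) increase with the degree, so those for $D$ serve for every degree $\ell\le D$. Degree zero is represented exactly. The quantity $N(\alpha)$ is the $q$-norm of the $D+1$ weighted contributions of the degrees, so it lies within a factor $D+1$ of their sum. Summing (12) over the degrees with weights $\rho_\ell^{-2}$ gives (4) for $\kappa^\star$, with

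$$
c=\frac1{(D+1)E},\qquad \Gamma=(D+1)E^2(C_0^Dd)^\gamma. \qquad∎
$$

For $p=1$, the coefficients of $\kappa^\star/(D+1)$ on the kernels $\rho_{|i|}^{-2}\kappa_i$ sum to one, so this kernel is itself a feasible MKL combination. One fit with it therefore solves (2) within a factor $(rD)^{O(\log n)}$, for any nonnegative loss and with no condition on $\rho$.

## 5 Hard instances

This section proves Theorem 3.2. Let $\kappa$ be any kernel on $\mathcal X=\mathbb Z_{4D}^r$ with distortion at most $\Gamma<\infty$. We represent residues by integers in $(-2D,2D]$, and we regard dual vectors as real functions on $\mathcal X$.

### 5.1 Reduction to frequencies of low degree

Put $\hat\alpha(\omega)=\sum_x\alpha(x)e^{2\pi\mathrm i\langle\omega,x\rangle/(4D)}$. Expanding the cosines gives

$$
\alpha^\top K_i\alpha=\mathbb E_\varepsilon\Big|\hat\alpha\Big(\sum_s\varepsilon_se_{i_s}\Big)\Big|^2, \tag{13}
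$$

where the $\varepsilon_s$ are independent uniform signs.

Suppose the supports of $\alpha$ and $\alpha'$ together contain at most $n$ points. Then (4) implies $N(\alpha')Q(\alpha)\le\Gamma N(\alpha)Q(\alpha')$. The function $N$ is translation invariant. Averaging over simultaneous translations of $\alpha$ and $\alpha'$ therefore gives

$$
N(\alpha')\,\bar Q(\alpha)\le\Gamma\,N(\alpha)\,\bar Q(\alpha'), \tag{14}
$$

where $\bar Q$ is a translation-invariant positive semidefinite form.

Such a form can be written as $\bar Q(\alpha)=\sum_\omega\mu_\omega|\hat\alpha(\omega)|^2$ with $\mu_\omega\ge0$. Let $\delta_x$ denote the point mass at $x$. By (4), $Q(\delta_x)>0$ for every $x$, so we may rescale $\mu$ to be a probability distribution.

We use test vectors supported on lines. Let $\xi\in\{-1,0,1\}^r$, and let $\psi\ge0$ be an even function on $\mathbb Z_{4D}$. The inverse Fourier transform $(a_s)$ of $\sqrt\psi$ is real. The vector $\alpha=\sum_sa_s\delta_{s\xi}$ is supported on at most $4D$ points and satisfies

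$$
|\hat\alpha(\omega)|^2=\psi(\langle\omega,\xi\rangle). \tag{15}
$$

Since $n\ge8D$, inequality (14) applies to any two such vectors.

We claim that

$$
\mu_\omega>0\quad\Longrightarrow\quad\sum_j|\omega_j|\le D. \tag{16}
$$

Take $\psi$ to be the indicator of the residues outside $[-D,D]$. Then $N(\alpha)=0$ by (13), and (14) with $\alpha'=\delta_0$ gives $\bar Q(\alpha)=0$. So if $\mu_\omega>0$, the residue of $\langle\omega,\xi\rangle$ lies in $[-D,D]$ for every $\xi$. In particular, $|\omega_j|\le D$ for all $j$. If (16) failed, the first partial sum of the $|\omega_j|$ exceeding $D$ would lie in $(D,2D]$. That sum has the form $\langle\omega,\xi\rangle$, a contradiction.

### 5.2 The exponential bound

Part (a) is trivial when $\gamma=0$, so assume that $q$ is not an integer. We construct two random test vectors. A fixed kernel measures them through moments of integer order, whereas $N$ measures them through a moment of order $q$.

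For $S\subseteq[r]$ and $\lambda\ge0$, let $\alpha_{S,\lambda}$ be the vector in (15) with $\xi=\mathbf 1_S$ and $\psi(s)=\cosh(\lambda s)$. By (13), its quadratic form under $K_i$ is $(\cosh\lambda)^{\#\{s\,:\,i_s\in S\}}$. Hence

$$
N(\alpha_{S,\lambda})^q=\sum_{\ell=0}^D\big(r-|S|+|S|\cosh^q\lambda\big)^\ell. \tag{17}
$$

Let $S$ contain each element independently with probability $\vartheta$, and put $\varphi(s)=1-\vartheta+\vartheta e^{\lambda s}$. By (16), the inner products $\langle\omega,\mathbf 1_S\rangle$ do not wrap around modulo $4D$. Therefore

$$
\mathbb E\,\bar Q(\alpha_{S,\lambda})=\frac12\sum_\omega\mu_\omega\Big(\prod_j\varphi(\omega_j)+\prod_j\varphi(-\omega_j)\Big). \tag{18}
$$

Set $z=r/D\ge2$ and $\sigma=1-\tau$. Let $\alpha=\alpha_{S,\lambda}$ and $\alpha'=\alpha_{S',\lambda'}$ be independent, with parameters

$$
(\vartheta,e^\lambda)=(z^{-1},\,z^{1/q}),\qquad(\vartheta',e^{\lambda'})=(z^{-\sigma h/q},\,z^{\sigma/q}).
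$$

The corresponding functions $\varphi$ and $\tilde\varphi$ satisfy

$$
\varphi(s)\ge\tfrac12+z^{(s-q)/q},\qquad\tilde\varphi(s)\le1+z^{\sigma(s-h)/q}.
$$

For $s\le h$ we have $\tilde\varphi(s)\le2$. For $s\ge h+1$ we have $\sigma(s-h)\le s-q$. Thus $\tilde\varphi(s)\le4\varphi(s)$ at every *integer* $s$. Also $\varphi(0)=\tilde\varphi(0)=1$, and by (16) each frequency in the support of $\mu$ has at most $D$ nonzero coordinates. So (18) gives

$$
\mathbb E\,\bar Q(\alpha')\le4^D\,\mathbb E\,\bar Q(\alpha),
$$

and both expectations are positive.

We now compare the values of $N$. From (17), $\cosh^q\lambda\le z$ and $D+1\le2^D$,

$$
\mathbb EN(\alpha)\le2^Dr^{D/q}\,\mathbb E\big(1+|S|/D\big)^{D/q}
\le2^Dr^{D/q}\,\mathbb Ee^{|S|}\le(2e^{e-1})^D\,r^{D/q}.
$$

Since $\cosh\lambda'\ge e^{\lambda'}/2$ and $D/q\ge1$, Jensen's inequality gives

$$
\mathbb EN(\alpha')\ge2^{-D}\,\mathbb E\big(|S'|z^\sigma\big)^{D/q}\ge2^{-D}\big(r\,z^{\sigma\tau/q}\big)^{D/q}=2^{-D}r^{D/q}z^{\gamma D}.
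$$

Taking expectations in (14) and using independence, we conclude that

$$
\Gamma\ge(16e^{e-1})^{-D}z^{\gamma D}\ge90^{-D}(r/D)^{\gamma D}.
$$

### 5.3 The quasi-polynomial bound

For part (b) we use parities. For a set $S\subseteq[r]$ of size $k$, let

$$
\alpha_S=2^{-k}\sum_{T\subseteq S}(-1)^{|T|}\,\delta_{2D\,\mathbf 1_T}.
$$

Its support has $2^k\le n$ points and contains $0$. We have $\hat\alpha_S(\omega)=1$ if $\omega_j$ is odd for every $j\in S$, and $\hat\alpha_S(\omega)=0$ otherwise. By (16) and averaging over $S$, some $S$ satisfies

$$
\bar Q(\alpha_S)\le\zeta,\qquad\text{where }\ \zeta=\binom Dk\Big/\binom rk\le(D/r)^k .
$$

By (13), $\alpha_S^\top K_i\alpha_S=1$ for every word $i$ of $D$ distinct letters that contains $S$. Since $r\ge D^2$, the number of such words is

$$
\zeta\,r(r-1)\cdots(r-D+1)\ge\zeta r^D/2.
$$

Also $N(\delta_0)=|\mathcal I|^{1/q}\le(2r^D)^{1/q}$. Hence $N(\alpha_S)/N(\delta_0)\ge(\zeta/4)^{1/q}$, including when $q=\infty$. As $\bar Q(\delta_0)=1$, inequality (14) with $\alpha=\delta_0$ and $\alpha'=\alpha_S$ yields

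$$
\Gamma\ge\tfrac14\,\zeta^{1/q-1}\ge\tfrac14(r/D)^{(1-1/q)k}.
$$

This completes the proof of Theorem 3.2. ∎

## 6 Conclusion

We determined the exponent of the gap between learning a polynomial kernel and using the best fixed kernel. For $p=1$, for $p=4/3$, and whenever the conjugate of $p$ is an even integer, the gap is at most quasi-polynomial. For every other $p$ it is a positive power of the number of kernels, with exponent at most $1/8$.

These results concern penalties and training objectives. The factor $(rD)^{O(\log n)}$ exceeds $n$, and its constant is large. It therefore gives no bound on sample complexity, where the known limitations of fixed kernels still apply (Ben-David et al., 2002). If the kernel matrix may depend on the sample, John's theorem provides one with distortion at most $n$. We do not know whether, for $p=1$, a matrix with distortion polynomial in $n$ can be found in time polynomial in $n$, $r$ and $D$.

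## A Proofs

**Proof of Lemma 3.4.** Let $\bar A=\mathbb EA$ and $T=\operatorname{tr}(\bar A^+A)$, where $\bar A^+$ is the pseudoinverse. Then $\mathbb ET=\operatorname{rank}\bar A\le R$.

Every value of $A$ that has positive probability has its range inside that of $\bar A$. The positive semidefinite matrix $(\bar A^+)^{1/2}A(\bar A^+)^{1/2}$ has trace $T$, so its eigenvalues are at most $T$. Hence $A\preceq T\bar A$. By the Schur product theorem,

$$
K=A\odot B\preceq T\,(\bar A\odot B).
$$

For any vector $\alpha$, taking square roots and expectations and applying the Cauchy–Schwarz inequality gives

$$
\sqrt{\alpha^\top K\alpha}\le\mathbb E\sqrt{T\;\alpha^\top(\bar A\odot B)\alpha}
\le\sqrt{R\;\alpha^\top(\bar A\odot\mathbb EB)\alpha}. \qquad∎
$$

**Proof of Lemma 3.5.** We may assume that some state lies outside $\mathcal G$. Let $\Phi_0=\max_{\mathcal G}\Phi$. Let $R$ be the maximum of $\Phi/V$ outside $\mathcal G$, attained at a state $x$. Then $\Phi\le\Phi_0+RV$ at every state, so

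$$
RV(x)=\Phi(x)\le\Lambda\Phi_0+\Lambda R\,(PV)(x)\le\Lambda\Phi_0+\tfrac12RV(x).
$$

Since $V(x)\ge1$, it follows that $R\le RV(x)\le2\Lambda\Phi_0$. ∎

**Proof of Lemma 3.6.** Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Choose such a basis $f_1,\dots,f_R$ of $(U,\|\cdot\|_t)$. By the Hahn–Banach theorem, the coordinate functionals are represented by vectors $f_a^*$ with $\|f_a^*\|_{t'}=1$, where $1/t+1/t'=1$. Write

$$
H=\sum_{a_1,\dots,a_t}c_{a_1\dots a_t}\,f_{a_1}\otimes\dots\otimes f_{a_t}.
$$

Each coefficient is the inner product of $H$ with $f^*_{a_1}\otimes\dots\otimes f^*_{a_t}$, which has $t'$-norm one. Hence $|c_{a_1\dots a_t}|\le\|H\|_t$. Hölder's inequality gives $\sum_v|f_{a_1}(v)\cdots f_{a_t}(v)|\le1$. Summing over the $R^t$ terms proves the lemma. ∎
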